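\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks

\title{Finite-Sample Validity of Exploration Data under Arbitrary Feedback: Quantized Noise and Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when randomly excited data from a controllable, disturbance-free linear system with $n$ states and $m$ inputs are valid, meaning that the state-input data matrix is positive definite. Lee and Kim proved validity in the limit of infinitely many episodes, using Gaussian noise and either restarts or a stabilizing gain. We allow any causal policy and prove two finite-sample results. First, let one trajectory be excited by i.i.d.\ noise from a fixed finite alphabet whose largest letter probability is $p<1$. As $m\to\infty$, the worst-case failure probability over policies is $(p+o(1))^m$ at the minimum sample size $N=n+m$. For $N>n+m$ it is $(1+o(1))\nu_mp^{N-n}$, with an explicit $\nu_m\le m^2$. Both estimates are uniform in the system. Second, for Gaussian noise, we give a condition on the episode lengths that ensures validity with probability one. The condition is also necessary when the episodes start at the origin.
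\end{abstract}

\section{Introduction}
Data-driven control replaces the model of a plant by measured trajectories. For discrete-time linear time-invariant (LTI) systems, Lee and Kim~\cite{LK} gave stabilization and optimal control methods that apply whenever the data are \emph{valid}, that is, whenever the state-input data matrix $S$ is positive definite. Their Theorems~1 and~2 state that, for a controllable system, two Gaussian exploration schemes give a positive definite limit of $S$ as the number of episodes grows. One scheme restarts the plant, and the other needs a stabilizing gain. The aim of this paper is to find how much data such schemes need, and how likely exploration is to fail when the noise takes finitely many values, as a digital dither does.

{\bf Related works}: Two lines of research are relevant. The first is experiment design. The fundamental lemma~\cite{Willems} gives validity under persistent excitation of order $n+1$, which takes at least $nm+n+m$ samples. Its version for several episodes~\cite{multi} needs at least as many. The closest result is due to van Waarde~\cite{vW}, who attains the minimum $n+m$ on one trajectory by choosing inputs online; see also~\cite{shortest}. He notes that independent Gaussian inputs do the same almost surely. For discrete noise, this step-by-step argument bounds the chance of losing rank at the last step only by a constant. Lower bounds on $\lambda_{\min}(S)$ appear in~\cite{Coulson,Simchowitz,Ziemann,Wang}. They control more than the rank, but they use persistent excitation or a sample size that depends on the system matrices.

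The second line concerns singularity of discrete random matrices. Kahn, Koml\'os and Szemer\'edi~\cite{KKS} proved an exponential bound for sign matrices, and Tikhomirov~\cite{Tikh} found the exact exponent. Sharp asymptotics for i.i.d.\ entries are given in~\cite{JSS,HSW}. Exponential bounds for general independent entries, which allow deterministic shifts but do not give the exact exponent, are in~\cite{BVW,HKS}. These results do not apply to a trajectory, whose samples are shifted by unbounded functions of the earlier samples.

{\bf Contribution}: We consider controllable, disturbance-free systems under any causal policy with additive i.i.d.\ exploration noise. For one trajectory and a fixed finite alphabet, Theorem~\ref{thm:single} determines the worst-case failure probability as $m\to\infty$. It gives the exact exponent at $N=n+m$ and the exact leading term for every larger $N$. For $\pm1$ noise these are
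\[
(1/2+o(1))^m\qquad\text{and}\qquad(1+o(1))\,m^2\,2^{-(N-n)}.
\]
No restart or stabilizing gain is needed. The main step, Proposition~\ref{prop:rank}, extends Tikhomirov's singularity bound to columns with arbitrary real shifts chosen adaptively.

Theorem~\ref{thm:episodes} treats episodes of arbitrary lengths. For Gaussian noise, it gives a condition for almost sure validity that is also necessary for episodes starting at the origin. In the two theorems of~\cite{LK}, it replaces the limit by $\lceil(n+m)/(n+1)\rceil$ episodes, the least possible number. Both theorems concern exact rank, and neither bounds the condition number of $S$.

{\bf Notation}: $e_i$: $i$th standard basis vector; $\supp a$: set of nonzero coordinates of $a$; $a_I$: restriction of $a$ to the index set $I$; $(t)_+$: $\max\{t,0\}$; $\mu^I$, $\mu^m$: product measures on $\R^I$, $\R^m$; $\Z_P$, $\mathbb Q_P$: $P$-adic integers and numbers. The valuation of an element of $\Z_P$ is the exponent of the largest power of $P$ dividing it. A unit is an element not divisible by $P$.

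\section{Problem formulations and preliminaries}
Consider the LTI system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R^m.
\end{equation}
An experiment consists of $E$ episodes of fixed lengths $T_1,\dots,T_E$. Its $N=\sum_iT_i$ samples $v(k)=(x(k),u(k))$ are numbered consecutively from $0$. Equation~\eqref{eq:sys} links consecutive samples within each episode. The case $E=1$ is a single trajectory. We allow $n=0$, which is convenient for an induction.

\begin{assumption}\label{as:main}
The following hold throughout.
\begin{itemize}
\item $(A,B)$ is controllable.
\item $u(k)=\bar u(k)+\zeta(k)$, where $x(k)$ and $\bar u(k)$ are $\cF_k$-measurable for a filtration $(\cF_k)$.
\item $\zeta(k)$ is $\cF_{k+1}$-measurable, is independent of $\cF_k$, and has law $\mu^m$. The law $\mu$ on $\R$ satisfies $p:=\max_\alpha\mu(\{\alpha\})<1$.
\end{itemize}
\end{assumption}

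Thus the policy $\bar u$ may be nonlinear, randomized or destabilizing, and the initial state of an episode may depend on all earlier data. Gaussian noise ${\cal N}(0,U)$ with $U\succ0$ is covered, with $p=0$, by a change of input coordinates. We call the noise \emph{quantized} if $\mu$ has finite support $\cA$. The elements of $\cA$ are called letters, and $q:=|\cA|$.

\begin{problem}[Probability of failure]
Estimate the probability that $v(0),\dots,v(N-1)$ do not span $\R^{n+m}$, uniformly over policies.
\end{problem}

We will reduce this problem to one without dynamics.

\begin{definition}[Adapted sequence]
Vectors $y_j=f_j+\xi_j\in\R^m$, $1\le j\le M$, form an adapted sequence if, for some filtration $(\cG_j)$, the shift $f_j$ is $\cG_j$-measurable, while $\xi_j\sim\mu^m$ is $\cG_{j+1}$-measurable and independent of $\cG_j$. We put
\[
Q_m(M):=\sup\PP[\spn(y_1,\dots,y_M)\ne\R^m],
\]
where the supremum is over all adapted sequences.
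\end{definition}

For $a\in\R^m\setminus\{0\}$ and $\xi\sim\mu^m$, let $\rho(a):=\max_z\PP[a^T\xi=z]$. Conditioning shows that $\rho(a)\le\rho(a_I)\le p$ whenever $a_I\ne0$. We end this section with three auxiliary facts.

\begin{lemma}[Odlyzko's bound~\cite{Odlyzko}]\label{lem:odl}
An affine subspace of $\R^m$ of codimension $j$ has $\mu^m$-measure at most $p^j$.
\end{lemma}
\begin{proof}
On the subspace, some $j$ coordinates are functions of the others. Condition on those others.
\end{proof}

For quantized noise, call $a$ \emph{extremal} if $\rho(a)=p$, and define
\[
\nu_m:=\begin{cases}
m,&\mu\text{ is not uniform on }\cA,\\
m(m+1)/2,&\mu\text{ is uniform and }\cA\text{ has no center of symmetry},\\
m^2,&\mu\text{ is uniform and }\cA\text{ has a center of symmetry}.
\end{cases}
\]

\begin{lemma}[Extremal directions]\label{lem:ext}
For quantized noise, the extremal vectors lie on $\nu_m$ lines. There is $p_*\in(0,p)$, depending only on $\mu$, such that every other nonzero $a$ has $\rho(a)\le p_*$.
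\end{lemma}
\begin{proof}
Each $e_i$ is extremal. Suppose that $a_1a_2\neq0$ and $\PP[a_1\xi_1+a_2\xi_2=z]=p$. Then $(z-a_2\alpha)/a_1$ is an atom of mass $p$ for every $\alpha\in\cA$. Hence $\mu$ is uniform and $z-a_2\cA=a_1\cA$. This identity determines $z$, and comparing diameters gives $|a_1|=|a_2|$. It follows that $e_i-e_j$ is extremal exactly when $\mu$ is uniform, and $e_i+e_j$ exactly when, in addition, $\cA$ has a center of symmetry. No other direction with two nonzero coordinates is extremal.

If a sum of three nonzero terms had an atom of mass $p$, the sum of the first two would have at least two such atoms. This contradicts the uniqueness of $z$. Finally, $\rho$ takes finitely many values on vectors with at most three nonzero coordinates. Let $p_*$ be the largest of these values below $p$. Larger supports are handled by $\rho(a)\le\rho(a_I)$.
\end{proof}

\begin{lemma}[Cassels~\cite{Cassels}]\label{lem:cassels}
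Let $\mathbb K$ be a finitely generated field extension of $\mathbb Q$, and let $\mathcal C\subset\mathbb K\setminus\{0\}$ be finite. For infinitely many primes $P$, there is a field embedding $\mathbb K\to\mathbb Q_P$ that maps every element of $\mathcal C$ to a unit of $\Z_P$.
\end{lemma}

For quantized noise, we apply this lemma once to $\mathbb K=\mathbb Q(\cA)\subset\R$. It fixes a prime $P$ and an embedding under which the letters lie in $\Z_P$ and their nonzero differences are units. For an integer alphabet, any prime larger than its diameter will do.

\section{Data collection}
Algorithm~\ref{alg} forms the data matrices used in~\cite{LK}. It includes their scheme with restarting, where every episode starts at a fixed $z$ and $\bar u=0$. It also includes their scheme with periodic excitation. There, $\bar u=Kx$ for a stabilizing $K$, and an episode begins once an unrecorded settling phase has brought $\|x\|$ below a threshold.

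\begin{algorithm}[h]
\caption{Data collection under a causal policy}\label{alg}
\begin{algorithmic}[1]
\State Set $S=0$, $H=0$, $k=0$.
\For{$i=1,\dots,E$}
\State Start from any state $x(k)$ determined by the past.
\For{$t=1,\dots,T_i$}
\State Apply $u(k)=\bar u(k)+\zeta(k)$ and measure the next state $x^+$.
\State $S\gets S+v(k)v(k)^T/N$, \ $H\gets H+v(k)(x^+)^T/N$, \ $k\gets k+1$.
\EndFor
\EndFor
\State Return $(S,H)$.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Data validity~\cite{LK}]
The output $(S,H)$ is valid if $S\succ0$.
\end{definition}

Validity is equivalent to the samples spanning $\R^{n+m}$, and it gives $[A\ B]=H^TS^{-1}$.

Assume $N\ge n+m$, and let $X_k:=\spn(x(0),\dots,x(k-1))$, with $X_0=\{0\}$. Call $k<N$ a \emph{dependent time} if $x(k)\in X_k$. There are $N-\dim X_N\ge N-n$ such times, which we denote by $\tau_1<\tau_2<\cdots$. Write $x(\tau_j)=\sum_{l<\tau_j}c_{jl}x(l)$ with the coefficient vector of least norm, and set
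\begin{equation}\label{eq:y}
y_j:=u(\tau_j)-\sum_{l<\tau_j}c_{jl}u(l).
\end{equation}
The distinction between the two kinds of times, and the invariant-subspace argument in part~3) below, come from~\cite{vW}.

\begin{lemma}[Elimination of the state]\label{lem:red}
The following hold.
\begin{enumerate}
\item $y_1,\dots,y_{N-n}$ is an adapted sequence.
\item $S\succ0$ if and only if this sequence spans $\R^m$ and $X_N=\R^n$.
\item If $E=1$, then $S\succ0$ if and only if this sequence spans $\R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\le N-n$, the time $\tau_j$ is a bounded stopping time. Hence $\zeta(\tau_j)\sim\mu^m$ is independent of $\cG_j:=\cF_{\tau_j}$, and $y_j-\zeta(\tau_j)$ is $\cG_j$-measurable. With $\cG_{N-n+1}:=\cF_N$, this proves~1).

Column operations replace $v(\tau_j)$ by $(0,y_j)$, and the states at the remaining times are linearly independent. Therefore
\[
\dim\spn(v(0),\dots,v(k-1))=\dim X_k+\dim\spn\{y_j:\tau_j<k\}.
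\]
When $X_N=\R^n$ there are exactly $N-n$ dependent times, so~2) follows.

For~3), suppose that the sequence spans $\R^m$ but $X_N\ne\R^n$. Then a further dependent time $k=\tau_{N-n+1}<N$ exists, and the samples before it span $X_k\times\R^m$. Applying $[A\ B]$ gives
\[
AX_k+\im B=\spn(x(1),\dots,x(k))\subseteq X_k.
\]
Controllability forces $X_k=\R^n$, a contradiction.
\end{proof}

\section{Rank bounds for adapted sequences}
In this section, $y_1,\dots,y_M$ is an adapted sequence in $\R^m$, and $M=m+s$ with $s\ge0$. A \emph{normal} is a nonzero real vector orthogonal to every $y_j$.

The shifts are arbitrary real vectors, so we can neither round a normal nor reduce the $y_j$ modulo a fixed prime. Instead, we attach to each normal a subspace generated by differences of noise values. The shifts enter the estimate for one fixed subspace only. The subspaces are then counted using independent samples.

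\begin{lemma}[One fixed subspace]\label{lem:stall}
Let $W\subset\R^m$ be a fixed subspace of dimension $\ell<m$, and let $r\ge0$. The probability that some normal $a\perp W$ has $\rho(a)\le r$ is at most
\[
\binom{M}{m-1-\ell}r^{s+1+\ell}.
\]
\end{lemma}
\begin{proof}
Let $W_j=W+\spn(y_1,\dots,y_{j-1})$ and
\[
r_j=\mu^m(W_j-f_j)=\PP[y_j\in W_j\mid\cG_j].
\]
If such a normal exists, then $W_{M+1}\subseteq a^\perp$. Consequently, every $r_j$ is at most $r$, and $\dim W_j$ increases at most $m-1-\ell$ times. So the event $\{y_j\in W_j,\ r_j\le r\}$ occurs for at least $s+1+\ell$ indices. Each of these events has conditional probability at most $r$ given $\cG_j$. Condition successively and sum over the sets of $s+1+\ell$ indices.
\end{proof}

Taking $W=\{0\}$ and $r=0$ shows that $Q_m(M)=0$ when $p=0$. For the rest of this section, the noise is quantized.

Put $t=\min\{1,p/p_*-1\}$ and $C_0=2/t$. For $j\le m$ we have $\binom Mj\le t^{-m}(1+t)^M\le C_0^m(p/p_*)^s$. Lemma~\ref{lem:stall}, applied with $\min\{r,p_*\}$, therefore gives
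\begin{equation}\label{eq:stall}
\PP[\text{some non-extremal normal }a\perp W\text{ has }\rho(a)\le r]\le C_0^m\,p^s\,r^{\ell+1}.
\end{equation}

To sum~\eqref{eq:stall} over subspaces, we weight each one by its probability of being spanned by random points, an idea from~\cite{KKS}. Let $I\subseteq\{1,\dots,m\}$. Call an affine subspace $F\subseteq\R^I$ \emph{balanced} if $\mu^I(F)>0$ and
\[
\mu^I(F')\le e^{-(\dim F-\dim F')/m}\mu^I(F)
\]
for every nonempty affine subspace $F'\subseteq F$.

\begin{lemma}[Balanced subspaces]\label{lem:bal}
Every affine subspace $G\subseteq\R^I$ of positive measure contains a balanced $F$ with $\mu^I(F)\ge\mu^I(G)/e$. Every balanced $F$ is the affine hull of $F\cap\cA^I$. If $\mathfrak F$ is a family of balanced subspaces of dimension $\ell$, and $\xi_0,\dots,\xi_\ell\sim\mu^I$ are independent, then
\[
\sum_{F\in\mathfrak F}\mu^I(F)^{\ell+1}\le6^m\,\PP[\operatorname{aff}(\xi_0,\dots,\xi_\ell)\in\mathfrak F].
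\]
\end{lemma}
\begin{proof}
The quantity $\mu^I(F)e^{-\dim F/m}$ takes finitely many values. A maximizer over $F\subseteq G$ proves the first claim.

Now let $F$ be balanced of dimension $\ell$. If the points drawn so far span an affine subspace of codimension $j\ge1$ in $F$, the next point lies in $F$ and outside that subspace with probability at least $(1-e^{-j/m})\mu^I(F)\ge\frac{j}{2m}\mu^I(F)$. Hence
\[
\PP[\operatorname{aff}(\xi_0,\dots,\xi_\ell)=F]\ge\frac{m!}{(2m)^m}\,\mu^I(F)^{\ell+1}\ge6^{-m}\mu^I(F)^{\ell+1}.
\]
Positivity gives the second claim. The third follows because these events are disjoint for different $F$.
\end{proof}

For a vector $b$ over $\Z/P^k\Z$ or $\Z_P$, define $\rho_k(b):=\max_z\PP[b^T\xi\equiv z\pmod{P^k}]$. The next lemma is a version for $\Z/P^k\Z$ of Tikhomirov's inversion of randomness~\cite{Tikh}. The path argument in its proof, the refinement of a rough bound by an $L^2$ estimate, and the later choice of a threshold scale follow his method.

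\begin{lemma}[Few vectors are concentrated]\label{lem:inv}
Let $L=5/(1-p)$, and fix $\theta,\eta\in(0,1)$ and $K\ge1$. The following holds for all sufficiently large $d$ and all $k\ge1$ with $P^k\le p^{-(1-\theta)d}$. The proportion of $b\in(\Z/P^k\Z)^d$ that have at least $\eta d$ unit coordinates and satisfy $\rho_k(b)\ge LP^{-k}$ is at most $K^{-d}$.
\end{lemma}
\begin{proof}
We may assume $\eta\le\theta/4$. Put $d_2=\lfloor\eta d\rfloor$ and $d_1=d-2d_2\ge(1-\theta/2)d$. At the cost of a factor $2^d$, fix $d_2$ coordinates and condition on their being units. Order the coordinates in three blocks of sizes $d_1,d_2,d_2$, with the chosen ones in the middle. The $b_i$ are then independent. They are uniform on the units in the middle block, and uniform on $\Z/P^k\Z$ elsewhere.

Define functions on $\Z/P^k\Z$ by $g_0=P^k\mathbf 1_{\{0\}}$ and
\[
g_i(z)=\sum_{\alpha\in\cA}\mu(\alpha)\,g_{i-1}(z-\alpha b_i).
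\]
All norms and densities refer to the uniform probability measure. Each $g_i$ has mean one, both $\|g_i\|_\infty$ and $\|g_i-1\|_2$ are nonincreasing, and $\|g_d\|_\infty=P^k\rho_k(b)$.

\emph{Decay of peaks.} Fix $b_1,\dots,b_j$, and let the next $w$ coordinates be uniform on $\Z/P^k\Z$. Suppose that, whatever their values, each set $\{g_i>\lambda\}$ with $i\ge j$ has density at most $\sigma\le1/q$. Let $p<p'<1$ and $0\le\beta\le w$. We claim that
\begin{equation}\label{eq:decay}
\|g_{j+w}\|_\infty\le\max\Big\{\frac{\lambda}{p'-p},\ (p')^{w-\beta}\|g_j\|_\infty\Big\}
\end{equation}
except with probability $(2q/p)^d(q\sigma)^\beta$.

A point $z_j$ and letters $\alpha_{j+1},\dots,\alpha_{j+w}$ define a path $z_i=z_{i-1}+\alpha_ib_i$. Call step $i$ \emph{bad} if
\[
g_{i-1}\big(z_{i-1}+(\alpha_i-\alpha)b_i\big)>\lambda\quad\text{for some letter }\alpha\ne\alpha_i.
\]
Since $\alpha_i-\alpha$ is a unit, this has probability at most $q\sigma$ given $b_1,\dots,b_{i-1}$. There are $P^kq^w\le(q/p)^d$ paths and at most $2^d$ sets of steps. So, outside an event of the stated probability, no path has more than $\beta$ bad steps.

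Trace a path backward from a maximizer of $g_{j+w}$, choosing $\alpha_i$ so that $g_{i-1}(z_{i-1})\ge g_i(z_i)$. If the maximum exceeds $\lambda/(p'-p)$, so does every value along this path. Each step that is not bad then satisfies
\[
g_i(z_i)\le p\,g_{i-1}(z_{i-1})+\lambda\le p'g_{i-1}(z_{i-1}).
\]
This proves~\eqref{eq:decay}.

\emph{First block.} By Markov's inequality we can take $\sigma=1/\lambda$. Choose $p'=p^{1-\theta/4}$ and $\beta=\theta d/4$, so that $(p')^{d_1-\beta}P^k\le1$. For a large constant $\lambda$, we obtain
\[
\|g_{d_1}\|_\infty\le R:=\lambda/(p'-p)
\]
except with probability $(6K)^{-d}$. We condition on this bound.

\emph{Second block.} By Parseval's identity, $\sum_\omega|\hat g_{d_1}(\omega)|^2=\|g_{d_1}\|_2^2\le R$. Fix distinct letters $\alpha,\alpha'$. Step $i$ multiplies the squared modulus of the Fourier coefficient at $\omega\in\Z/P^k\Z$ by at most
\[
1-\mu(\alpha)\mu(\alpha')(1-\cos2\pi\phi_i),\qquad\phi_i:=\omega b_i(\alpha-\alpha')/P^k\in\R/\Z.
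\]
For $\omega\ne0$, the variable $\phi_i$ is uniform on the reduced fractions with some denominator $P^l$, $l\ge1$. There are at least $P^l/2$ such fractions. For $\psi\in(0,1/4)$, at most $2\psi P^l$ of them are within $\psi$ of an integer.

Call $\omega\neq0$ exceptional if at least half of the $\phi_i$ in this block are within $\psi$ of an integer. This has probability at most $2^{d_2}(4\psi)^{d_2/2}$. For some $\gamma=\gamma(\mu,\psi)<1$,
\[
\|g_{d_1+d_2}-1\|_2^2\le R\gamma^{d_2/2}+\sum_{\omega\text{ exceptional}}|\hat g_{d_1}(\omega)|^2.
\]
The last sum has mean at most $R\,2^{d_2}(4\psi)^{d_2/2}$. Given any constant $\sigma>0$, choose $\psi$ small and then $d$ large. Markov's inequality yields $\|g_{d_1+d_2}-1\|_2^2\le\sigma$ except with probability $(6K)^{-d}$.

\emph{Third block.} On this event, every later set $\{g_i>2\}$ has density at most $\sigma$. Apply~\eqref{eq:decay} with $\lambda=2$, $p'=(1+p)/2$ and $\beta=d_2/2$. If $\sigma$ was chosen small in terms of $\mu,\eta,K$, the exceptional probability is at most $(6K)^{-d}$. Otherwise, for large $d$,
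\[
\|g_d\|_\infty\le\max\{4/(1-p),\ R(p')^{d_2/2}\}<L.
\]
The required proportion is thus at most $2^d\cdot3(6K)^{-d}\le K^{-d}$.
\end{proof}

Because $L$ does not depend on $K$, the lemma can absorb all the exponential factors lost in the following proof.

\begin{proposition}[Rank under adaptive shifts]\label{prop:rank}
Let the noise be quantized.
\begin{enumerate}
\item For every $\varepsilon>0$, there is $m_0(\mu,\varepsilon)$ such that $Q_m(m)\le(p+\varepsilon)^m$ for $m\ge m_0$.
\item There is $M_0(\mu)$ such that $Q_m(M)\le(\nu_m+1)p^M$ whenever $M>m\ge1$ and $M\ge M_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\theta\in(0,1/8]$. We show that, for $m$ large in terms of $\mu$ and $\theta$, and for every $s\ge0$,
\begin{equation}\label{eq:master}
Q_m(M)\le\big(\nu_m+\tfrac34\big)p^M+\big(mp^{(1-\theta)m}\big)^{s+1}.
\end{equation}
Choose $\delta\in(0,\theta/4]$ and a positive integer $D$ such that
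\begin{equation}\label{eq:const}
\Big(\frac{e^2}{\delta^2p_*}\Big)^{\delta}p_*<p,\qquad 24\,C_0\,(ep^D)^{\theta/2}\le\frac p4.
\end{equation}
Put $h=\lfloor\delta m\rfloor$.

\emph{Step 1: three simple classes of normals.} A fixed nonzero vector is a normal with probability at most $p^M$. By Lemma~\ref{lem:ext}, an extremal normal therefore exists with probability at most $\nu_mp^M$.

For non-extremal normals with $|\supp a|\le h$, apply Lemma~\ref{lem:stall} to $W=\{y:y_J=0\}$ for each set $J$ of size $h$. Since $h\le\delta M$, the total probability is at most
\[
\binom mh\binom M{h-1}p_*^{M-h+1}
\le\Big(\frac{e^2M^2}{h^2p_*}\Big)^hp_*^M
\le\Big[\Big(\frac{e^2}{\delta^2p_*}\Big)^\delta p_*\Big]^M\le\frac{p^M}4.
\]

For normals with $\rho(a)\le p^{(1-\theta)m}$, use $W=\{0\}$ and $\binom{m+s}{s+1}\le m^{s+1}$. This gives the last term of~\eqref{eq:master}.

It remains to treat normals with
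\begin{equation}\label{eq:rest}
|\supp a|>h,\qquad\rho(a)>p^{(1-\theta)m}.
\end{equation}
They are non-extremal once $h\ge2$.

\emph{Step 2: a balanced subspace for each remaining normal.} Let $a$ satisfy~\eqref{eq:rest}, and let $Z\subseteq\cA^m$ be a level set of $\xi\mapsto a^T\xi$ of measure $\rho(a)$. The linear forms that are constant on $Z$ form a space defined over $\mathbb K$, and $a$ is a real point of it. Since $\mathbb K$ is infinite, this space contains some $b\in\mathbb K^m$ with $\supp b\supseteq\supp a$. After scaling, we regard $b$ as an element of $\Z_P^m$. Consider $h$ coordinates of $b$ with the smallest valuations. There are two cases.

\emph{Case A: they have more than $D$ distinct valuations.} Let $w$ be the $(D+1)$st smallest of these values, and let $J$ be the set of coordinates of valuation below $w$. On $Z$, the sum $b_J^T\xi_J$ has a fixed residue modulo $P^w$.

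This congruence has probability at most $p^D$. Indeed, select $D$ coordinates in $J$ with distinct valuations and fix the others. Differences of letters are units, so two assignments of the selected coordinates give sums whose difference has valuation below $w$. At most one assignment therefore satisfies the congruence.

Let $I$ be the complement of $J$. For some value of $\xi_J$, the slice $Z'=\{\xi_I:(\xi_J,\xi_I)\in Z\}$ has $\mu^I(Z')\ge p^{-D}\rho(a)$.

\emph{Case B: they have at most $D$ distinct valuations.} Some valuation $w$ is then shared by at least $h/D$ of them. Define $J$ and $I$ from $w$ as before, and choose a slice with $\mu^I(Z')\ge\rho(a)$. The vector $c=P^{-w}b_I\in\Z_P^I$ has at least $h/D$ unit coordinates.

In both cases $|I|\ge m-h$. By Lemma~\ref{lem:bal}, choose a balanced $F\subseteq\operatorname{aff}Z'$ with $\mu^I(F)\ge\mu^I(Z')/e$, and put $\ell=\dim F$. The real forms $a_I$ and $b_I$ are constant on $F$. Thus $a\perp W_F$, where $W_F\subset\R^m$ is the direction space of $F$ padded with zeros. Lemma~\ref{lem:odl} gives
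\begin{equation}\label{eq:mass}
p^{|I|-\ell}\ge\mu^I(F)\ge p^{(1-\theta)m}/e,
\end{equation}
so $\ell\ge\theta m/2$ for large $m$. There are at most $4^m$ pairs $(I,\ell)$.

\emph{Step 3: the probability of Case A.} Here $\rho(a)\le ep^D\mu^I(F)$. Sum~\eqref{eq:stall} over $I$, $\ell\ge\theta m/2$ and $F$. By Lemma~\ref{lem:bal} and~\eqref{eq:const}, the result is at most
\[
4^m\,C_0^m\,p^s\,(ep^D)^{\theta m/2}\,6^m\le p^M/4.
\]

\emph{Step 4: the probability of Case B.} Fix $I$ and $\ell$, and write $d=|I|$. Let $\mathfrak F$ consist of the balanced $\ell$-dimensional $F\subseteq\R^I$ that satisfy~\eqref{eq:mass} and for which some $c\in\Z_P^I$, with at least $h/D$ unit coordinates, defines a form that is constant on $F\cap\cA^I$. This family is deterministic.

Let $k_*$ be the least integer with $LP^{-k_*}\le p^{(1-\theta)m}/e$. Since $d\ge(1-\theta/4)m$, for large $m$ we have $k_*\le2^m$ and
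\[
P^{k_*}\le ePL\,p^{-(1-\theta)m}\le p^{-(1-\theta/2)d}.
\]
For $1\le k\le k_*$, let $\mathcal B_k$ be the set of $b\in(\Z/P^k\Z)^I$ with at least $h/D$ unit coordinates and
\[
LP^{-k}\le\rho_k(b)\le LP^{-(k-1)}.
\]
Apply Lemma~\ref{lem:inv} with $\theta/2$ and $\eta=\delta/(2D)$. For any fixed $K$ and large $m$, it gives $|\mathcal B_k|\le K^{-d}P^{kd}$.

Take $F\in\mathfrak F$ and a corresponding $c$. Let $\Lambda\subseteq\Z_P^I$ be the module of all forms that are constant on $F\cap\cA^I$. These points affinely span $F$, and field embeddings preserve rank. Hence $\Lambda$ is free of rank $d-\ell$. Also, $\Lambda\cap P^k\Z_P^I=P^k\Lambda$. A uniformly distributed $c'\in c+P\Lambda$ is therefore uniform on $P^{(k-1)(d-\ell)}$ residues modulo $P^k$.

Every such $c'$ has the same unit coordinates as $c$, and $\rho_k(c')\ge\mu^I(F)$ for all $k$. So there is a least $k\in\{1,\dots,k_*\}$ with $\rho_k(c')\ge LP^{-k}$. With the convention $\rho_0=1$, this $k$ satisfies $\rho_k(c')\le\rho_{k-1}(c')\le LP^{-(k-1)}$. Thus the residue of $c'$ lies in $\mathcal B_k$. Averaging over $c'$ gives
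\[
1\le\sum_{k=1}^{k_*}P^{-(k-1)(d-\ell)}\,\#\{b\in\mathcal B_k:\ b^T\xi\text{ is constant on }F\cap\cA^I\}.
\]
A fixed $b\in\mathcal B_k$ takes the same value at $\ell+1$ independent points with probability at most $\rho_k(b)^\ell$. It follows that
\[
\PP[\operatorname{aff}(\xi_0,\dots,\xi_\ell)\in\mathfrak F]
\le\sum_{k=1}^{k_*}P^{-(k-1)(d-\ell)}|\mathcal B_k|\big(LP^{-(k-1)}\big)^\ell
\le(2PL)^mK^{-m/2}.
\]
In Case B we have $\rho(a)\le e\mu^I(F)$ and $\ell+1\le m$. By~\eqref{eq:stall} and Lemma~\ref{lem:bal}, the probability of this case is at most
\[
p^s\,(48\,e\,C_0PL)^m\,K^{-m/2}.
\]
For a large constant $K$, this is at most $p^M/4$. This proves~\eqref{eq:master}.

\emph{Step 5: conclusion.} For part~1), take $s=0$ and choose $\theta$ with $p^{1-\theta}<p+\varepsilon$.

For part~2), take $\theta=1/8$. There is $m_1(\mu)\ge2$ such that, for $m\ge m_1$, inequality~\eqref{eq:master} holds and $mp^{7m/8}\le p^{3m/4}/2$. Since $\frac34m(s+1)\ge m+s$ for $m\ge2$ and $s\ge1$, the last term of~\eqref{eq:master} is at most $p^M/4$. For $m<m_1$, Lemmas~\ref{lem:ext} and~\ref{lem:stall} give directly
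\[
Q_m(M)\le\nu_mp^M+M^{m_1}p_*^{M-m_1}.
\]
The last term is at most $p^M$ for $M\ge M_0(\mu)$.
\end{proof}

\section{Exploration schemes}
We first consider exploration along one uninterrupted trajectory. The thresholds $m_0$ and $M_0$ below are those of Proposition~\ref{prop:rank}. They do not depend on $n$, $(A,B)$, the initial state or the policy.

\begin{theorem}[Single trajectory]\label{thm:single}
Suppose that Assumption~\ref{as:main} holds with quantized noise, and run Algorithm~\ref{alg} with $E=1$.
\begin{enumerate}
\item If $\varepsilon>0$, $N=n+m$ and $m\ge m_0(\mu,\varepsilon)$, then
\[
\PP[S\not\succ0]\le(p+\varepsilon)^m.
\]
\item If $N>n+m$ and $N-n\ge M_0(\mu)$, then
\[
\PP[S\not\succ0]\le(\nu_m+1)\,p^{N-n}.
\]
\item There is a policy, which does not use $(A,B)$, such that for every initial state and every $N\ge n+m$,
\[
\PP[S\not\succ0]\ge(1-1/m)\,\nu_mp^{N-n}-\big(\nu_mp^{N-n}\big)^2.
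\]
\end{enumerate}
Consequently, as $m\to\infty$, the supremum of $\PP[S\not\succ0]$ over policies is $(p+o(1))^m$ for $N=n+m$. It is $(1+O(1/m))\nu_mp^{N-n}$ uniformly in $N>n+m$.
\end{theorem}
\begin{proof}
Put $M=N-n$. Lemma~\ref{lem:red} gives $\PP[S\not\succ0]\le Q_m(M)$, so 1) and 2) follow from Proposition~\ref{prop:rank}.

For~3), let $\alpha_0$ be the center of $\cA$ if $\mu$ is uniform and $\cA$ has a center of symmetry. Otherwise, let $\alpha_0$ be a letter of mass $p$. With $\mathbf 1$ the vector of ones, use the policy
\[
\bar u(\tau_j)=\sum_{l<\tau_j}c_{jl}u(l)-\alpha_0\mathbf 1,
\]
and set $\bar u(k)=0$ at all other times. By~\eqref{eq:y}, the vectors $y_j=\zeta(\tau_j)-\alpha_0\mathbf 1$ are i.i.d.

In the three cases that define $\nu_m$, consider respectively the directions $e_i$, the directions $e_i$ and $e_i-e_j$, and the directions $e_i\pm e_j$, where $i<j$. In each case their number lies between $(1-1/m)\nu_m$ and $\nu_m$. Each is a normal with probability exactly $p^M$. By Lemma~\ref{lem:odl}, any two are both normals with probability at most $p^{2M}$. Bonferroni's inequality and Lemma~\ref{lem:red} give~3). The last assertion follows because $m\le\nu_m\le m^2$.
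\end{proof}

We now allow several episodes, as in~\cite{LK}. The total sample count is no longer enough, because an input needs time to reach every state direction. Define
\[
N_t:=\sum_{i=1}^E(T_i-t)_+,\qquad n_t:=n-\rank[B\ \ AB\ \cdots\ A^{t-1}B],\qquad m_t:=n_{t-1}-n_t,
\]
with $n_0=n$ and $m_0=m$ in this notation. Let $\kappa$ be the controllability index, the least $t$ with $n_t=0$. The next proof uses the classical staircase reduction of a controllable pair~\cite{VanDooren}.

\begin{theorem}[Episodes of arbitrary lengths]\label{thm:episodes}
Suppose that Assumption~\ref{as:main} holds and that
\begin{equation}\label{eq:crit}
N_t\ge n_t+m_t,\qquad t=0,1,\dots,\kappa.
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:sum}
\PP[S\not\succ0]\le\sum_{t=0}^{\kappa}Q_{m_t}(N_t-n_t).
\end{equation}
For atomless noise, and in particular for Gaussian noise, $S\succ0$ with probability one. For quantized noise and any $\varepsilon>0$, the sum is at most $C(\mu,\varepsilon)\sum_{t=0}^\kappa(p+\varepsilon)^{N_t-n_t}$.

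Conversely, if~\eqref{eq:crit} fails and every episode starts at the origin, then no input gives valid data.
\end{theorem}
\begin{proof}
We prove~\eqref{eq:sum} by induction on $\kappa$. Lemma~\ref{lem:red} gives
\[
\PP[S\not\succ0]\le Q_m(N-n)+\PP[X_N\ne\R^n].
\]
If $\kappa=0$, then $n=0$ and the last term vanishes.

Otherwise, let $r=\rank B\ge1$. Permute the inputs and change the state basis so that
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\I_r&G\end{bmatrix}.
\]
Split $x=(x',x'')$ with $x''\in\R^r$, and $\zeta=(\zeta',\zeta'')$ with $\zeta'\in\R^r$. Let $k$ be any sample that is not the last of its episode. Then
\[
x'(k+1)=A_{11}x'(k)+A_{12}x''(k).
\]
Both $x'(k+1)$ and $x''(k+1)-\zeta'(k)$ are measurable with respect to $\cF_k\vee\sigma(\zeta''(k))$, and $\zeta'(k)\sim\mu^r$ is independent of this $\sigma$-field.

Hence the states other than the first of each episode form an experiment for $(A_{11},A_{12})$. Its state is $x'$, its input is $x''$, and its episode lengths are $T_i-1$, with empty episodes omitted. Induction on $t$ shows that
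\[
\im[B\ \cdots\ A^tB]=\im[A_{12}\ \cdots\ A_{11}^{t-1}A_{12}]\times\R^r.
\]
The reduced pair is therefore controllable with index $\kappa-1$, and its parameters at level $t$ are $(N_{t+1},n_{t+1},m_{t+1})$. If its data are valid, then $X_N=\R^n$. The induction hypothesis now gives~\eqref{eq:sum}.

For atomless noise, every term of~\eqref{eq:sum} is zero by Lemma~\ref{lem:stall}. For quantized noise, Proposition~\ref{prop:rank} gives $Q_m(M)\le C(\mu,\varepsilon)(p+\varepsilon)^M$ for all $M\ge m\ge1$, since it excludes only finitely many pairs $(m,M)$.

For the converse, the condition at $t=0$ is $N\ge n+m$, which is necessary. Let $t\ge1$. In an episode starting at the origin, the first $t$ samples lie in $\im[B\ \cdots\ A^{t-2}B]\times\R^m$, where the first factor is $\{0\}$ for $t=1$. This subspace has codimension $n_{t-1}=n_t+m_t$. Only $N_t$ samples remain in the whole experiment, so validity requires~\eqref{eq:crit}.
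\end{proof}

Theorems~1 and~2 of~\cite{LK} use Gaussian noise and episodes with samples $k=0,\dots,n$, so $T_i=n+1$. For $1\le t\le\kappa$, we then have $N_t\ge n+1-t\ge n_{t-1}$. Condition~\eqref{eq:crit} reduces to $E(n+1)\ge n+m$. Both schemes thus give valid data with probability one exactly when
\[
E\ge\Big\lceil\frac{n+m}{n+1}\Big\rceil.
\]
In particular, two episodes suffice if $m\le n+2$. For periodic excitation, this holds with every positive settling threshold, whereas~\cite{LK} requires a sufficiently small one.

The asymptotic margin also holds for every threshold. In either scheme, a sample is a linear function of its episode's initial state plus a centered Gaussian vector independent of the earlier episodes. The conditional mean of an episode's sum $\sum vv^T$ therefore dominates its mean $\Sigma$ for a start at the origin, and $\Sigma\succ0$ by Theorem~\ref{thm:episodes}. The initial states are bounded, so the conditional variances are bounded. The strong law for martingale differences gives
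\[
\liminf_{E\to\infty}\lambda_{\min}(S)\ge\lambda_{\min}(\Sigma)/(n+1)>0
\]
with probability one.

\section{Conclusion}
For controllable, disturbance-free LTI systems, we have replaced an asymptotic guarantee of data validity by finite-sample guarantees that hold under any causal policy. For one trajectory with quantized noise and many inputs, we found the exponent of the worst-case failure probability at $n+m$ samples, and its leading term from one further sample onward. For Gaussian noise, we characterized the episode lengths that give valid data from all initial states. The thresholds in Theorem~\ref{thm:single} depend on the noise law and have not been computed. The subexponential factor at exactly $n+m$ samples is not determined here.

\end{document}
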